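\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\Ent}{Ent}

\title{Mixing times of Zig-Zag samplers with boundary conditions\\ and the scaling of inference for epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We prove dimension-free convergence rates for Zig-Zag samplers with soft walls, hard walls and sticky floors. If the coordinates are bounded and the events can be decided locally, the sampler inherits the spectral gap of the Gibbs sampler, and it contracts relative entropy whenever the target satisfies approximate tensorization. The target need not be continuous, log-concave or weakly dependent, and there may be of order $d^2$ walls in dimension $d$. We apply this to a question of Bierkens, Grazzi, Roberts and Schauer on sampling the infection times in the SIR model with notifications, here with a positive background infection rate and a positive starting time for surveillance. In a homogeneously mixing population of size $d$, for every reproduction number and typical data, the relaxation time is bounded and the mixing time is of exact order $\log d$. On banded contact networks the same upper bounds hold for all data. For atypical data the homogeneous model can need exponential time.
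\end{abstract}

\section{Overview}
\subsection{Introduction}
The Zig-Zag sampler \citep{BFR} is a non-reversible Monte Carlo method based on a piecewise deterministic Markov process (PDMP). Boundary conditions extend it to discontinuous densities \citep{CPWF} and to measures with atoms \citep{sticky}. \citet{BGRS} combined these features in order to sample the unobserved infection times of an epidemic, a task usually carried out by reversible-jump data augmentation \citep{OR,Jewell}. They suggested that their sampler should scale well with the population size, and left its mixing time and complexity as an open problem.

The quantitative theory of the Zig-Zag sampler does not reach this problem. It relies on bounds for the Hessian of the log-density, whereas the epidemic posterior has atoms and can jump whenever two infection times change order. Moreover, in a supercritical epidemic the dependence between individuals is not a small perturbation.

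Our contributions are the following.
\begin{itemize}
\item We show that, over a time of order one, a Zig-Zag sampler with boundaries forgets each coordinate of its initial state independently with a probability that does not depend on the dimension $d$ (Theorem~\ref{thm:erase}). This holds even when each coordinate meets of order $d$ walls per unit time.
\item We deduce that a constant amount of Zig-Zag time achieves the variance and entropy contraction that tensorization inequalities guarantee for a sweep of the Gibbs sampler (Theorem~\ref{thm:compare}).
\item For the homogeneously mixing epidemic with typical data, we prove that the relaxation time is $O(1)$ and the mixing time is $\Theta(\log d)$ at every reproduction number (Theorem~\ref{thm:hom}). Thus $O(d\log d)$ velocity changes suffice. The reason is that the mean-field equations of the posterior can be written as a cooperative system.
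\item For banded networks we obtain the same upper bounds for all data (Theorem~\ref{thm:band}). For the homogeneous model we show that a condition on the data is necessary (Proposition~\ref{prop:slow}).
\end{itemize}
Our epidemic model differs from that of \citet{BGRS} in two respects: it has a background infection rate, as in \citet{Jewell}, and notifications start at a positive time. The proofs use both.

For smooth targets on $\mathbb R^d$, hypocoercivity gives dimension-free $L^2$ rates \citep{ADNR,LW}, and hence mixing times of order $d$ from a cold start. \citet{LL} improved this to $\sqrt d$, up to logarithms. \citet{MW} proved that the Zig-Zag process does not contract relative entropy for a Gaussian target, because mass can start arbitrarily far away. So some boundedness of the coordinates is needed in our entropy estimate. We know of no earlier dimension-free rate for interacting targets with soft walls or sticky floors.

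Several ideas come from elsewhere. Comparison with an erasure channel is a standard device in information theory \citep{PW}. The closest use of it that we know is by \citet{MT}, who separate a noise step from finite-range particle systems with positive rates and a product stationary law. Here the range is unbounded, the wall events occur at times determined by the state, and the stationary law is not a product. That approximate tensorization gives contraction under erasure is due to \citet{Lee}. Uniform functional inequalities for mean-field diffusions are proved by \citet{Wang}, who also passes through a defective inequality, and by \citet{BBD}, under a condition on the free energy. Our Laplace estimate is in the tradition of \citet{Bolt}.

\subsection{An illustrative example}\label{sec:toy}
Consider the density on $[0,1]^d$ proportional to
\[
\exp\Big(-\sum_{j\ne k}a_{j,k}\ind_{(x_j>x_k)}\Big),\qquad 0\le a_{j,k}\le B/d,
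\]
relative to Lebesgue measure, with atoms at $1$ added in some coordinates. The constant $B$ is arbitrary. The boundaries contribute to mixing as follows.
\begin{itemize}
\item \emph{(Soft walls)} Two coordinates that meet are reflected with probability at most $B/d$. A coordinate therefore has a chance of order one to travel for a fixed time without affecting any other.
\item \emph{(Hard walls)} If such a coordinate is refreshed exactly once, at a uniform time in $[0,1]$, its later state is uniform whatever its initial state was.
\item \emph{(Sticky floors)} If such a coordinate has an atom and none of its clocks rings, it ends in the atom whatever its initial state was.
\end{itemize}
The difficulty is that the initial state determines which walls are met, and how often. We need a set of forgotten coordinates that is independent of that state.

\subsection{Outline}
Section~\ref{sec:theory} defines the samplers and states the general results. Section~\ref{sec:sir} treats the epidemic model, and Section~\ref{sec:disc} lists what remains open. The proofs for Sections~\ref{sec:theory} and~\ref{sec:sir} are in Appendices~\ref{app:A} and~\ref{app:B}.

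\section{Zig-Zag samplers with boundaries}\label{sec:theory}
Let $d\ge2$ and let $\mu$ be a probability measure on $\prod_{i=1}^d[0,r_i]$ with a positive density relative to $\bigotimes_i m_i$. Each $m_i$ is either $\dd x_i$ or $\dd x_i+\delta_{r_i}$. In the second case we call coordinate $i$ \emph{sticky}.

\subsection{Building blocks}
The state $z_i$ of coordinate $i$ is either a pair $(x_i,v_i)$ with $v_i=\pm1$ or, for a sticky coordinate, the state of being stuck at $r_i$. Let $\pi$ be the law obtained from $\mu$ by giving independent uniform velocities to the coordinates that are not stuck. These coordinates follow $\dot x_i=v_i$ between the following events.
\begin{itemize}
\item \emph{(Hard walls and sticky floors)} At $0$ the velocity is reversed. At $r_i$ the coordinate gets stuck if it is sticky, and its velocity is reversed otherwise.
\item \emph{(Refreshments)} Each coordinate has a Poisson process of rate $\lambda_{\mathrm r}$, whose rings reverse its velocity if it is moving.
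\item \emph{(Clocks)} Each coordinate has a further Poisson clock $w$ of rate $M$. At a ring, with probability $p_w(z)$, the velocity is reversed or, if the coordinate is stuck, it is released with velocity $-1$.
\item \emph{(Soft walls)} There are finitely many directed walls $w$. Each is an axis wall $\{x_j=c,\ v_j=v\}$ or a diagonal wall $\{x_j=x_k,\ v_j=1,\ v_k=-1\}$. When $w$ is met, the velocities of its one or two coordinates are reversed with probability $p_w(z)$. Otherwise the wall is crossed.
\end{itemize}
We call clocks and soft walls \emph{triggers}, and write $P_t$ for the semigroup. The first assumption says that the sampler is valid.

\begin{assumption}\label{ass:valid}
The law $\pi$ is invariant, and the process started from $\pi$ almost surely has no simultaneous events.
\end{assumption}

Write $H(\nu|\pi)$ for relative entropy, and define
\begin{align*}
\trel&:=\inf\{t:\ \|P_tf\|_{L^2(\pi)}\le e^{-1}\|f\|_{L^2(\pi)}\text{ whenever }\pi(f)=0\},\\
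\tmix&:=\inf\{t:\ \|\nu P_t-\pi\|_{\mathrm{TV}}\le1/4\text{ whenever }H(\nu|\pi)\le d^2\}.
\end{align*}
In our applications these initial laws include, for large $d$, the uniform law on any box of side at least $e^{-\sqrt d}$, with any velocities.

\subsection{A sufficient condition for forgetting}
The second assumption says that an event can be decided by inspecting a small random set of coordinates, as is done in exact subsampling.

\begin{assumption}\label{ass:local}\emph{(Locality)}
The number $M\ge2$ is an integer, and $\lambda_{\mathrm r}$ and all $r_i$ lie in $[1/M,M]$. Each trigger $w$ has a random set $D_w\subset\{1,\dots,d\}$, called its \emph{probe}, which is either empty or contains the coordinates of $w$. Its law does not depend on the state, and:
\begin{enumerate}
\item $p_w(z)=\EE\,q_{w,D_w}(z)$, where $q_{w,D}(z)\in[0,1]$ depends only on $z_D$, and $q_{w,\emptyset}=0$;
\item $\PP(D_w=\emptyset)\ge1/M$ for every soft wall $w$;
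\item $\sum_w\EE\big[\ind_{(i\in D_w)}e^{|D_w|/M}\big]\le M$ for every $i$.
\end{enumerate}
\end{assumption}
Since $M$ is arbitrary, this does not require the interactions to be weak.

\begin{example}\label{ex:sparse}\emph{(Sparse targets)}
Suppose that each $p_w$ depends on a set of at most $L$ coordinates, including those of $w$, that each coordinate lies in at most $L$ of these sets, and that $p_w\le1-1/L$ at soft walls. For a clock let $D_w$ be this set. For a wall let it be this set with probability $1-1/L$, and empty otherwise. Then conditions 1--3 hold for $M\ge3L$.
\end{example}

Let $\mathsf E_\theta$ be the \emph{erasure kernel}. It maps $z$ to $(S,z_{S^c})$, where $S$ contains each index independently with probability $\theta$.

\begin{theorem}\label{thm:erase}\emph{(Factorization through erasure)}
Suppose Assumptions~\ref{ass:valid} and~\ref{ass:local} hold, and let $t_0=2M$. There are $\theta\in(0,1)$, depending only on $M$, and a Markov kernel $\mathsf K$ such that
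\[
\nu P_{t_0}=\nu\,\mathsf E_\theta\,\mathsf K\qquad\text{for all }\nu\ll\pi .
\]
Up to time $t_0$, the expected number of velocity changes and the expected total size of the probes used are at most $C(M)d$.
\end{theorem}
The proof, in Appendix~\ref{app:erase}, has three steps.
\begin{itemize}
\item We assign each collision to one of its two coordinates. The rule is chosen so that the random marks of a coordinate bound the number of probes it can use, whatever the other coordinates do.
\item We show that the coordinates that appear in no available probe contain an independent percolation.
\item We show that these coordinates can forget their initial state, as in Section~\ref{sec:toy}.
\end{itemize}

\subsection{Rates of convergence}
For $\Phi(u)=u\log u$ or $\Phi(u)=u^2$, let $\Ent_\mu f=\mu(\Phi(f))-\Phi(\mu(f))$. This is the entropy or the variance of $f$. Let $\Ent_if$ be the same quantity under the conditional law of coordinate $i$ given the others. Consider, for some $C_0\ge1$, the inequality
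\begin{equation}\label{eq:AT}
\Ent_\mu f\le C_0\sum_{i=1}^d\mu(\Ent_if),\qquad f\ge0 .
\end{equation}
For the variance, it says that the random-scan Gibbs sampler has relaxation time at most $C_0$ sweeps. For the entropy it is \emph{approximate tensorization} \citep{CMT}, under which a sweep contracts relative entropy by $e^{-1/C_0}$.

\begin{theorem}\label{thm:compare}\emph{(Comparison with the Gibbs sampler)}
Suppose Assumptions~\ref{ass:valid} and~\ref{ass:local} hold.
\begin{enumerate}
\item If \eqref{eq:AT} holds for the variance, then $\trel\le C(M)C_0$.
\item If \eqref{eq:AT} holds for the entropy, then for all $\nu$ and $t$,
\[
H(\nu P_t|\pi)\le\exp\Big(-\frac{\theta\lfloor t/t_0\rfloor}{2C_0}\Big)H(\nu|\pi).
\]
In particular $\tmix\le C(M)C_0\log d$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:compare}.\end{proof}

For mean-field targets we replace \eqref{eq:AT} by a moment bound on a pseudo-likelihood ratio.

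\begin{proposition}\label{prop:pseudo}\emph{(Pseudo-likelihood criterion)}
Suppose Assumptions~\ref{ass:valid} and~\ref{ass:local} hold and $\mu\propto e^W\mu^*$, where $\mu^*=\bigotimes_i\mu_i^*$ is a probability measure and $W$ is bounded. Set
\[
\Gamma(x):=\sum_{i=1}^d\log\frac{\dd\mu(\cdot\,|x_{-i})}{\dd\mu_i^*}(x_i).
\]
If $\mu^*(e^{q\Gamma})\le K$ for some $q>1$ and $\mu^*(e^{|W|/K})\le K$, then $\trel\le C$ and $\tmix\le C\log d$, with $C=C(M,q,K)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:pseudo}.\end{proof}

\begin{proposition}\label{prop:lower}\emph{(Lower bound)}
Suppose Assumptions~\ref{ass:valid} and~\ref{ass:local} hold, at least $\sqrt d$ coordinates are not sticky, and the densities $\dd\mu(\cdot\,|x_{-i})/\dd m_i$ take values in $[1/M,M]$. Then $\tmix\ge c(M)\log d$ for $d\ge d_0(M)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:erase}.\end{proof}

\section{Application to the SIR model with notifications}\label{sec:sir}
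\subsection{The model and the sampler}
There are $d$ individuals, all susceptible at time $0$. Individual $j$ is infected, then notified at time $\tau_j^\star$, then removed at time $\tau_j^\circ$. The data are the notification and removal times before a fixed time $T$, which we assume distinct. Later times are recorded as $\infty$. The unknown $x_j$ is the minimum of $T$ and the infection time of $j$.

A susceptible individual $j$ is infected at rate
\[
\beta_j(t)=\eps+\sum_{k\ne j}C_{k,j}\,g_k(t),\qquad
g_k(t)=\ind_{(x_k<t\le\tau_k^\star)}+\gamma\ind_{(\tau_k^\star<t\le\tau_k^\circ)},
\]
where $\eps>0$, $\gamma\in[0,1]$, and the matrix $C_{k,j}\ge0$ has row and column sums at most $B$. Infected individuals are notified at rate $\alpha(t)=\alpha\ind_{(t\ge t_1)}$, where $0<t_1<T$. Notified individuals are removed at rate $\alpha^\circ$. Put $r_j=\tau_j^\star\wedge T$, and let $j$ be sticky when $\tau_j^\star=\infty$. The posterior is
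\begin{equation}\label{eq:post}
\mu(\dd x)\propto\prod_{j:\,x_j<T}\beta_j(x_j)\,
\exp\Big(\sum_{j=1}^d\int_0^{x_j}\big(\alpha(t)-\beta_j(t)\big)\dd t\Big)\bigotimes_{j=1}^dm_j(\dd x_j).
\end{equation}
Away from the walls, the derivative in $x_j$ of the negative log-density is $\lambda_j^+-\lambda_j^-$, where
\[
\lambda_j^+=\beta_j(x_j),\qquad\lambda_j^-=\alpha(x_j)+\sum_{k\ne j}C_{j,k}\ind_{(x_k>x_j)} .
\]
The sampler has a refreshment rate $\lambda_{\mathrm r}>0$ and the following events.
\begin{itemize}
\item A stuck coordinate $j$ is released at rate $\beta_j(T)/2$.
\item A moving coordinate is reversed either at the \emph{canonical} rate $(v_j(\lambda_j^+-\lambda_j^-))_+$, or at the \emph{split} rate, which is $\lambda_j^\pm$ when $v_j=\pm1$. Split rates are those produced by subsampling the terms of the derivative.
\item There are soft walls where $x_j$ meets $x_k$, $\tau_k^\star$ or $\tau_k^\circ$, for $j,k$ in contact. The \emph{Metropolis} rule of \citet{BGRS} crosses a wall with probability $1\wedge(\text{ratio of the densities})$. The \emph{factorized} rule \citep{MKK} uses the product of these probabilities over the factors $\beta_j(x_j)$ that jump.
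\end{itemize}

\begin{proposition}\label{prop:sirlocal}
Assumptions~\ref{ass:valid} and~\ref{ass:local} hold, with $M$ independent of $d$ and of the data, in each of the following cases:
\begin{enumerate}
\item split rates and the factorized rule, on any network;
\item split rates and the Metropolis rule, when $C_{k,j}=b/d$;
\item either choice of rates and either rule, on networks of bounded degree.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:sirlocal}.\end{proof}
From now on, ``the sampler'' is any of these versions. In particular, Theorem~\ref{thm:compare} applies on every contact network.

\subsection{Homogeneous mixing}
Let $C_{k,j}=b/d$. Let $J(t)$, $N(t)$ and $R(t)$ be the fractions of individuals infected, notified and removed strictly before $t$. Every susceptible individual is subject to the pressure $\beta=e+bJ$, where the function $e(t)=\eps-(1-\gamma)bN(t)-\gamma bR(t)$ is known from the data. The large-population limit solves
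\begin{equation}\label{eq:ode}
J_*'=\beta_*(1-J_*),\qquad N_*'=\alpha(t)(J_*-N_*),\qquad R_*'=\alpha^\circ(N_*-R_*),
\end{equation}
with zero initial values, where $e_*$ and $\beta_*$ are defined like $e$ and $\beta$. Call the data \emph{$A$-typical} if
\[
|N-N_*|+|R-R_*|\le A/\sqrt d\quad\text{on }[0,T].
\]
Under the model, $(J,N,R)$ solves \eqref{eq:ode} up to martingales of variance $O(1/d)$. By the inequalities of Doob and Gronwall, the data are $A$-typical with probability at least $1-C/A^2$, uniformly in $d$.

\begin{theorem}\label{thm:hom}\emph{(Logarithmic mixing at every reproduction number)}
Fix any $\eps,b,\alpha,\alpha^\circ,\lambda_{\mathrm r}>0$, $\gamma\in[0,1]$ and $0<t_1<T$. For every $A$ there are $C$ and $d_0$ such that, for $d\ge d_0$ and all $A$-typical data,
\[
\trel\le C,\qquad C^{-1}\log d\le\tmix\le C\log d .
\]
The expected number of velocity changes up to time $\tmix$ is at most $Cd\log d$.
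\end{theorem}
The proof, in Appendix~\ref{app:hom}, verifies Proposition~\ref{prop:pseudo} as follows.
\begin{itemize}
\item We take for $\mu^*$ the posterior obtained when $\beta$ is replaced by $\beta_*$, and express $\Gamma$ through the curve $J$.
\item We show that $J_*$ is the only self-consistent infection curve given the limiting data, and that it is non-degenerate. This uses the signs in a two-point boundary value problem, and needs neither convexity nor a small parameter.
\item A Laplace estimate then bounds $\mu^*(e^{q\Gamma})$.
\end{itemize}

The condition on the data cannot be dropped.

\begin{proposition}\label{prop:slow}
Let $\eps=1$, $b=\alpha=2$, $t_1=20$ and $T=40$, and suppose that nobody is notified. Then $\trel,\tmix\ge e^d$ for large $d$.
\end{proposition}
\begin{proof}
The density \eqref{eq:post} is proportional to a factor in $[1,3^d]$ times
\[
\exp\Big(\sum_i|x_i-20|-\frac2d\sum_{i<j}|x_i-x_j|\Big)\le e^{d|\bar x-20|},
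\]
where $\bar x$ is the mean of the coordinates. The strip $\{10\le\bar x\le30\}$ has weight at most $123^de^{10d}\le e^{15d}$, and the whole space has weight at most $e^{25d}$. Each of the cubes $[0,1]^d$ and $[39,40]^d$ has weight at least $e^{18d}$.

Let $\nu$ be $\pi$ conditioned on the lighter side of the strip, so that $\dd\nu/\dd\pi\le e^{7d}$. Starting from $\nu$, the expected time spent in the strip up to time $t$ is at most $te^{-3d}$. Crossing the strip takes time at least $20$. Hence $\|\nu P_t-\pi\|_{\mathrm{TV}}\ge1/3$ for $t\le e^{2d}$ and large $d$. This bounds $\tmix$. It also bounds $\trel$, because the density bound implies mixing from $\nu$ within time $O(d\,\trel)$.
\end{proof}

\subsection{Banded contact networks}
The experiment of \citet{BGRS} uses heterogeneous rates that vanish for $|j-k|>5$. On such networks no condition on the data is needed.

\begin{theorem}\label{thm:band}
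Suppose $C_{k,j}=0$ for $|j-k|>L$. There are $C,c>0$, depending only on $L,B,\eps,\alpha,t_1,T,\lambda_{\mathrm r}$, such that for all $d$ and all data
\[
H(\nu P_t|\pi)\le Ce^{-ct}H(\nu|\pi),\qquad\trel\le C,\qquad\tmix\le C\log d .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:band}.\end{proof}

\section{Discussion}\label{sec:disc}
Several questions are not settled here.

Firstly, we have determined the dependence on the population size only. The constants are large, and they deteriorate as $\eps\downarrow0$, $t_1\downarrow0$ or $T\to\infty$. An outbreak with a single index case and no background infection is not covered.

Secondly, on dense networks we use split rates, since we have not found probes for the canonical ones. On networks that are neither banded nor homogeneous, our results reduce the problem to inequality \eqref{eq:AT}, which concerns the posterior alone. The model parameters are held fixed throughout.

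Finally, we have not treated teleportation portals or speed-up functions. Both affect the bound on the number of collisions in Lemma~\ref{lem:stack}.

\appendix
\section{Theoretical results}\label{app:A}
\subsection{Factorization through erasure}\label{app:erase}
In this subsection constants depend only on $M$. We first construct the process on $[0,t_0]$ from independent marks.

A \emph{list} for coordinate $j$ consists of one independent copy of $D_w$ for each soft wall $w$ involving $j$. It is \emph{empty} if all its probes are empty. A \emph{stack} is a sequence of independent lists. Give each coordinate a sequence of independent stacks, and an independent probe for each ring of its clock. Attach an independent uniform variable to every probe, to be compared with $q_{w,D}$.

Divide $[0,t_0)$ into $2M^2$ windows of length $1/M$. At time $t$ in the window starting at $s$, call $j$ \emph{inner} if $x_j\le t-s$, and \emph{outer} otherwise. Speeds are at most one, so an inner coordinate stays inner until the window ends. The \emph{preferred} velocity is $+1$ for inner coordinates and $-1$ for outer ones.

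An axis wall is \emph{owned} by its coordinate. At a diagonal wall the two coordinates have the same position and opposite velocities. So exactly one of them has the preferred velocity, and that one owns the wall. A wall is decided by its probe in the current list of its owner. The current list of $j$ changes as follows.
\begin{itemize}
\item At the start of a window, on becoming inner, and after each ring of its clock or refreshment process, $j$ takes the first list of its next stack.
\item When $j$ is reflected at a soft wall while moving with the preferred velocity, it takes the next list of its current stack.
\end{itemize}
Thus $j$ uses at most $n_j$ stacks, where $n_j$ is $4M^2$ plus the number of its rings.

\begin{lemma}\label{lem:stack}
In the absence of simultaneous events, no probe is used twice and no coordinate goes beyond the first empty list of a stack. The construction is non-explosive and has the law of the sampler.
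\end{lemma}
\begin{proof}
An inner coordinate has $x_j<1/M\le r_j$, and an outer one has $x_j>0$. So a coordinate with the preferred velocity does not reach an endpoint, and it owns every wall it meets. Any reversal of this velocity changes the list.

While one list is current, $j$ therefore makes at most one straight run against the preferred direction, possibly ending stuck, and then at most one straight run in that direction. It meets each directed axis wall at most once. It owns diagonal walls only during the second run. There $x_j-x_k$ is monotone for every $k$, so each of these is also met at most once.

If the list is empty, $j$ crosses all walls during the second run, and so does not advance in the stack. Each stack contains an empty list, so there are finitely many events. Finally, the probe used at an event is selected on the basis of the past and has not been used before. The event therefore has conditional probability $p_w(z)$.
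\end{proof}

Let $\omega_j$ consist of
\begin{itemize}
\item the numbers of refreshment rings of $j$ in $[0,r_j]$ and in $(r_j,t_0]$;
\item the number of rings of its clock, and their probes;
\item its first $n_j$ stacks, each cut at its first empty list.
\end{itemize}
The times of the rings and the uniform variables are not included. Let $\cR_j$ be the union of $\{j\}$ and all probes in $\omega_j$. The $\omega_j$ are independent of each other and of the initial state.

\begin{lemma}\label{lem:moment}
There are $\eta,C_1>0$ such that $\sum_j\EE\big[\ind_{(i\in\cR_j)}e^{\eta|\cR_j|}\big]\le C_1$ for every $i$.
\end{lemma}
\begin{proof}
Let $X$ be the total size of the probes in a list of $j$. Non-empty probes in it contain $j$, so condition 3 gives $\EE e^{X/M}\le e^M$. Conditions 2 and 3, together with $1-a\ge e^{-Ma}$ for $0\le a\le1-1/M$, give $\PP(X=0)\ge e^{-M^2}$. For small $\eta\le1/M$, Jensen's inequality yields
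\[
\EE[e^{\eta X};X>0]\le a_0:=e^{\eta M^2}-e^{-M^2}<1 .
\]
So the total size of a cut stack has an exponential moment of order $\eta$ at most $1/(1-a_0)$. For a clock probe this moment is at most $1+M$. The number of rings is Poisson with bounded mean. Hence the total size of the probes in $\omega_j$ has a bounded exponential moment of order $\eta$, also when weighted by $n_j$. This covers the term $j=i$.

For $j\ne i$, take a union bound over the position of a probe containing $i$. If it is entry $w$ of the $n$th list of a stack, then the first $n-1$ lists are non-empty and the lists after the $n$th form an independent stack. Summed over the stacks, these positions contribute at most $Ca_0^{n-1}\EE[\ind_{(i\in D_w)}e^{|D_w|/M}]$. Clock probes obey the same bound with $n=1$. Now sum over $n$, $w$ and $j$. A trigger involves at most two coordinates, so condition 3 concludes the proof.
\end{proof}

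The next proof uses an extra independent thinning, as in \citet{LSS}.

\begin{lemma}\label{lem:dom}
Let $G_j\subset\{\cR_j=\{j\}\}$ be events determined by $\omega_j$, with $\PP(G_j)\ge\delta>0$. Put
\[
V:=\{i:\ G_i\text{ occurs and }i\notin\cR_j\text{ for all }j\ne i\}.
\]
Then $\omega$ can be coupled with a set $S\subset V$ that contains each index independently with probability $\theta=(1-e^{-\eta})e^{-C_1/\delta}$.
\end{lemma}
\begin{proof}
Obtain $U$ by keeping each point of $V$ independently with probability $1-e^{-\eta}$. By sequential coupling, it suffices to prove $\PP(i\in U\mid U\setminus\{i\}=A)\ge\theta$ for every $i$ and every possible value $A$. The conditional law $\tilde\PP$ of $\omega$ has density proportional to
\[
F(\omega)=\ind_{(A\subset V)}e^{-\eta|V\setminus(A\cup\{i\})|}.
\]
Replace $\omega_j$ by an element of $G_j$, and call the result $\omega'$. The new set $V$ does not depend on the element chosen. It contains the old one, and the added points lie in $\cR_j(\omega)$. Hence $F(\omega)\le e^{\eta|\cR_j(\omega)|}F(\omega')$.

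Let $B_j=\{i\in\cR_j\}$ for $j\ne i$, and $B_i=G_i^c$. Since $G_j\subset B_j^c$, for every $j$ we get
\[
\frac{\tilde\PP(B_j\mid\omega_{-j})}{\tilde\PP(B_j^c\mid\omega_{-j})}\le a_j:=\delta^{-1}\EE\big[\ind_{(i\in\cR_j)}e^{\eta|\cR_j|}\big].
\]
Therefore $\tilde\PP(i\in V)=\tilde\PP(\bigcap_jB_j^c)\ge\prod_j(1+a_j)^{-1}\ge e^{-C_1/\delta}$. The thinning of $i$ is independent of the conditioning, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erase}]
Let $G_j$ be the event that the clock of $j$ does not ring, each of its $n_j$ stacks starts with an empty list, and
\begin{itemize}
\item if $j$ is sticky, it has no refreshment ring;
\item otherwise it has exactly one refreshment ring, which falls in $[0,r_j]$.
\end{itemize}
Then $\PP(G_j)\ge\delta(M)>0$. Take $V$ and $S$ from Lemma~\ref{lem:dom}, and condition on $(\omega,S)$.

Let $i\in V$. No probe in $\omega$ contains $i$. In particular, every available probe of a wall involving $i$ is empty. So all these walls are crossed, and crossing them changes no list. It follows that the paths of the coordinates outside $V$ can be constructed with $V$ deleted. Meanwhile $i$ is subject only to its endpoints and its refreshments.

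If $i$ is sticky, it is stuck at time $t_0\ge2r_i$. Otherwise consider $y=v_ix_i\in\mathbb R/2r_i\mathbb Z$. This variable increases at unit speed, also through the hard walls, and a refreshment maps it to $-y$. If the refreshment occurs at time $s$, then
\[
y(t_0)=t_0-y(0)-2s .
\]
The time $s$ is uniform on $[0,r_i]$ and independent of all other variables. So $y(t_0)$ is uniform, whatever $y(0)$ is.

Given $(\omega,S)$, the law of the state at time $t_0$ thus depends on the initial state $z$ only through $z_{V^c}$, and hence only through $z_{S^c}$. The pair $(\omega,S)$ is independent of $z$. Averaging over $\omega$ given $S$ defines $\mathsf K$, with an arbitrary output in case of simultaneous events.

There are at most two velocity changes per list and one per ring. The last assertion therefore follows from the exponential moment in the proof of Lemma~\ref{lem:moment}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
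Let $\nu$ be $\pi$ conditioned on $z_i\in[0,d^{-2}]\times\{1\}$ for all non-sticky $i$. Then $H(\nu|\pi)\le d\log(2Md^2)\le d^2$ for large $d$. Apply Lemma~\ref{lem:dom} with $G_j$ the event that $j$ has no rings and all its $n_j$ stacks start with an empty list. In successive periods of length $t_0$ we obtain independent Bernoulli sets, of density $\theta'(M)>0$, whose members move deterministically.

Let $n=\lfloor\log d/(4\log(1/\theta'))\rfloor$. With probability at least $1-\exp(-d^{1/4})$, some non-sticky coordinate belongs to all of the first $n$ sets. At time $nt_0$ it lies in a prescribed set of length $d^{-2}$. Under $\pi$, the probability that some coordinate lies in its prescribed set is at most $M/d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}\label{app:compare}
For a probability density $f$ relative to $\pi$, with $\Ent_\pi f<\infty$, let $f_S=\pi(f\mid z_{S^c})$. Let $H_s=\EE\Ent_\pi f_S$, where $S$ is a Bernoulli set of density $s$. This is the divergence between $(f\pi)\mathsf E_s$ and $\pi\mathsf E_s$. By Theorem~\ref{thm:erase}, invariance of $\pi$ and the data processing inequality,
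\begin{equation}\label{eq:dp}
\Ent_\pi(P_{t_0}^*f)\le H_\theta ,
\end{equation}
where $P_t^*$ is the adjoint in $L^2(\pi)$. The next lemma is a version of the theorem of \citet{Lee} for general spaces and with a defect.

\begin{lemma}\label{lem:lee}
Suppose $\Ent_\pi f\le C_0\sum_i\pi(\Ent_if)+K_0$ for all densities $f$, where $C_0\ge1$ and $K_0\ge0$. Then $H_\theta\le K_0+e^{-\theta/(2C_0)}H_0$.
\end{lemma}
\begin{proof}
Let $\mathsf B(a,b)=\Phi(a)-\Phi(b)-\Phi'(b)(a-b)$. For both choices of $\Phi$, the function $\mathsf B$ is jointly convex, $\Ent g=\min_b\EE\,\mathsf B(g,b)$, and product measures satisfy \eqref{eq:AT} with constant one \citep{Chafai}. Differentiating the polynomial $H_s$ gives
\[
-(1-s)H_s'=\Delta:=\sum_i\EE\,\pi\big(\mathsf B(f_S,f_{S\cup\{i\}})\big).
\]
Put $h=\EE f_S$. Then $H_s=\Ent_\pi h+\pi(\Ent_Sf_S)$, where $\Ent_S$ is taken over $S$ at fixed $z$. The second term is at most $\Delta$, by tensorization over the indicators of $S$.

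The function $h_i=\EE f_{S\cup\{i\}}$ does not depend on $z_i$. So joint convexity gives $\sum_i\pi(\Ent_ih)\le\sum_i\pi(\mathsf B(h,h_i))\le\Delta$. Hence
\[
H_s-K_0\le(1+C_0)\Delta=-(1+C_0)(1-s)H_s'.
\]
Integrating, $H_\theta-K_0\le(1-\theta)^{1/(1+C_0)}(H_0-K_0)$.
\end{proof}

Inequality \eqref{eq:AT} passes from $\mu$ to $\pi$ with the same constant. Indeed, with $\bar f=\pi(f\mid x)$, tensorization in the velocities and convexity give
\[
\Ent_\pi f\le\Ent_\mu\bar f+\sum_i\pi(\Ent_{v_i}f)
\le\sum_i\pi\big(C_0\Ent_{x_i}(\EE_{v_i}f)+\Ent_{v_i}f\big)\le C_0\sum_i\pi(\Ent_if).
\]
Now iterate \eqref{eq:dp} and Lemma~\ref{lem:lee} with $K_0=0$. For the variance, the bound extends from densities to all of $L^2(\pi)$ by scaling and approximation, and $P_t$ and $P_t^*$ have the same norm on mean-zero functions. For the entropy, Pinsker's inequality gives the bound on $\tmix$.\qed

\subsection{Proof of Proposition~\ref{prop:pseudo}}\label{app:pseudo}
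Here $\Phi(u)=u\log u$, and constants depend on $M,q,K$. Attach velocities to $\mu^*$ to obtain a product measure $\pi^*$, and write $r=\dd\pi/\dd\pi^*=e^W/Z$. We use the entropy inequality $\nu(g)\le H(\nu|\pi^*)+\log\pi^*(e^g)$.

\emph{A defective inequality.} For $\nu=f\pi$, tensorization under $\pi^*$ gives
\[
\sum_i\pi(\Ent_if)=\sum_i\nu\Big(\log\frac{\dd\nu(\cdot\,|z_{-i})}{\dd\pi_i^*}\Big)-\nu(\Gamma)
\ge H(\nu|\pi^*)-\nu(\Gamma)\ge\Big(1-\frac1q\Big)H(\nu|\pi^*)-\log K .
\]
Taking $\nu=\pi$ shows that $H(\pi|\pi^*)\le C$. Hence $\log Z\le\pi(W)\le C$, and
\[
H(\nu|\pi)=H(\nu|\pi^*)-\nu(W)+\log Z\le(1+K)H(\nu|\pi^*)+C .
\]
So Lemma~\ref{lem:lee} applies and yields
\begin{equation}\label{eq:defect}
H_\theta\le C+(1-c)H_0 .
\end{equation}

\emph{The relaxation time.} Let $Qf=\EE f_S$, with $S$ of density $\theta$. This kernel is reversible and positive semidefinite. The variance form of \eqref{eq:dp} gives $\|P_{t_0}^*f\|^2\le\langle f,Qf\rangle$ for mean-zero $f$. Let $\xi\sim\pi$ and $\xi'\sim Q(\xi,\cdot)$. By Cheeger's inequality \citep{LS}, it suffices to show that $\PP(\xi\in A,\xi'\notin A)\ge c\,\pi(A)$ whenever $\pi(A)\le1/2$.

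For $\nu=\pi(\cdot\,|A)$, data processing and \eqref{eq:defect} give
\[
\nu Q(A)\log\frac1{\pi(A)}-\log2\le H(\nu Q|\pi)\le C+(1-c)\log\frac1{\pi(A)} .
\]
This settles the case $\pi(A)\le a_0$, for a small constant $a_0$.

Suppose $a_0\le\pi(A)\le1/2$. Since $H(\pi|\pi^*)\le C$, both $\pi^*(A)$ and $\pi^*(A^c)$ exceed a constant $a_1>0$. Let $\PP^*$ be the law of $(S,\xi,\xi')$ with $\pi^*$ in place of $\pi$. For a product measure the kernel $Q$ has spectral gap $\theta$, so $\PP^*(\xi\in A,\xi'\notin A)\ge\theta a_1^2$. Moreover
\[
\frac{\dd\PP}{\dd\PP^*}=\frac{r(\xi)\,r(\xi')}{\pi^*(r\mid\xi_{S^c})}.
\]
Under $\PP^*$ the denominator has mean one, and $\pi^*(r<1/L)\le CL^{-1/K}$. For a large constant $L$, the density is therefore at least $L^{-3}$ outside an event of probability $\theta a_1^2/2$. Hence $\PP(\xi\in A,\xi'\notin A)\ge\theta a_1^2/(2L^3)$, and $\trel\le C$.

\emph{The mixing time.} By \eqref{eq:dp} and \eqref{eq:defect}, after time $C\log d$ the density $f$ of the process has entropy at most $C$. Then $f\ind_{(f>L)}$ has mass at most $(C+1)/\log L$, while $f\ind_{(f\le L)}$ has $L^2$ norm at most $\sqrt L$. Fix $L$ large and run for a further bounded multiple of $\trel$.\qed

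\section{SIR with notifications}\label{app:B}
\subsection{Proof of Proposition~\ref{prop:sirlocal}}\label{app:sirlocal}
\emph{Locality.} All pressures lie in $[\eps,\eps+B]$. At a wall at most one factor $\beta_k(x_k)$ decreases. The decrease is $c=C_{j,k}$ when $j$ passes $k$ from the left. It is $c=(1-\gamma)C_{l,k}$ or $c=\gamma C_{l,k}$ when $k$ passes $\tau_l^\star$ or $\tau_l^\circ$ from the left. Under either rule a wall is crossed with probability at least $\eps/(\eps+B)$. So case 3 follows from Example~\ref{ex:sparse}.

For case 1, take $M\ge2B+\eps+\alpha$. Let the probe of the clock of $j$ be $\{j,k\}$ with probability $(C_{j,k}+C_{k,j})/M$, and $\{j\}$ otherwise. The split rates and the release rate are sums of terms that depend only on these sets, so they have the required form.

At a wall, the factorized rule reflects with probability
\begin{equation}\label{eq:veto}
\frac{c}{c+\eps+\sum_{l\ne k}C_{l,k}\,g_l},
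\end{equation}
where $g_l$ is the value of $g_l(x_k)$ just after crossing. Draw independent symbols ``reflect'', ``cross'' and $l\ne k$, with probabilities proportional to $c$, $\eps$ and $C_{l,k}$, until one of the first two appears. If it is ``cross'', set $D_w=\emptyset$. Otherwise let $D_w$ consist of the coordinates of $w$ and the indices $l_1,\dots,l_n$ drawn, and reflect with probability $\prod_m(1-g_{l_m})$. Summing a geometric series gives \eqref{eq:veto}, and conditioning on $D_w$ defines $q_{w,D}$.

We have $\PP(D_w\ne\emptyset)=c/(c+\eps)$. The number $n$ is geometric with ratio at most $B/(B+\eps)$, and a given draw equals $i$ with probability at most $C_{i,k}/\eps$. Hence, for large $M$,
\[
\EE\big[\ind_{(i\in D_w)}e^{|D_w|/M}\big]\le C(B,\eps)\,c\,\big(\ind_{(w\text{ involves }i)}+C_{i,k}\big).
\]
The sum over all walls is at most $C(B,\eps)(3B+2B^2)$. This proves case 1. In case 2 the density is continuous across diagonal walls, and the two rules agree at axis walls.

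\emph{Validity.} For each set of stuck coordinates, let $\varrho$ be the density of $\pi$ relative to Lebesgue and counting measure. It does not depend on the velocities, and it satisfies the following balance relations.
\begin{itemize}
\item The reversal rates for $v_j=1$ and $v_j=-1$ differ by $-\partial_j\log\varrho$.
\item At a soft wall, $\varrho$ times the crossing probability is the same from both sides.
\item The density of the state with $j$ stuck is $2\varrho|_{x_j=T-}/\beta_j(T)$. So the release flux equals the sticking flux.
\end{itemize}
Thus $\varrho$ is a stationary solution of the forward equation and its boundary conditions, written in integral form along free trajectories.

Start from $\pi$, and let $\varrho_t^{(n)}$ be the density at time $t$ of the paths with at most $n$ events, counting crossings. The integral equation is monotone and maps $\varrho^{(n)}$ to $\varrho^{(n+1)}$. By induction, $\varrho^{(n)}\le\varrho$ along almost every free trajectory. In particular the hitting distributions of the walls are absolutely continuous, so simultaneous events have probability zero. Lemma~\ref{lem:stack}, which does not use invariance, excludes explosion. Hence $\pi P_t\le\pi$, and both sides have mass one.\qed

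\subsection{Proof of Theorem~\ref{thm:hom}}\label{app:hom}
Constants depend on $A$ and the fixed parameters, the data are $A$-typical, and $d$ is large.

Consider one individual who is infected at rate $\beta_*$ and notified at rate $\alpha(t)$. By \eqref{eq:ode}, its infection and notification times have distribution functions $J_*$ and $N_*$ on $[0,T)$. Let $n_*$ be the law of its recorded notification time $r\in[t_1,T)\cup\{\infty\}$, and let $\mu_{(r)}$ be the conditional law of $x$ given $r$. The latter is proportional to
\[
\rho_*(x)\,\dd x,\qquad\rho_*(x)=\beta_*(x)\exp\Big(\int_0^x(\alpha-\beta_*)\Big),
\]
on $[0,r\wedge T]$, with an additional atom of weight $\rho_T=\rho_*(T)/\beta_*(T)$ at $T$ if $r=\infty$. We take $\mu_i^*=\mu_{(\tau_i^\star)}$.

Since $t_1>0$, the map $r\mapsto\mu_{(r)}(F)$ is $C\|F\|_\infty$-Lipschitz on $[t_1,T)$. Integration by parts and typicality give
\begin{equation}\label{eq:typ}
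\Big|\frac1d\sum_i\mu_i^*(F)-\int\mu_{(r)}(F)\,n_*(\dd r)\Big|\le\frac{C\|F\|_\infty}{\sqrt d}.
\end{equation}
For $\|F\|_\infty$ bounded, the same argument applies to $\log\mu_{(r)}(e^F)$ and to the variance of $F$ under $\mu_{(r)}$.

We work in the Hilbert space $L^2([0,T],\dd t+\delta_T)$, with norm $\|\cdot\|$. Let $\ind_x$ be the function $t\mapsto\ind_{(x<t)}$, so that $J=d^{-1}\sum_i\ind_{x_i}$. Define
\[
h^\varphi(x)=\langle\varphi,\ind_x\rangle,\qquad
\Lambda(\varphi)=\int\log\mu_{(r)}\big(e^{h^\varphi}\big)\,n_*(\dd r)-\langle\varphi,J_*\rangle .
\]
The function $\Lambda$ is smooth and convex, with $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$. Its Hessian $\Sigma$ at $0$ is the average covariance operator of $\ind_x$, and is compact.

Let $\cU$ be the set of $u$ such that $J_*+u$ is non-decreasing with values in $[0,1]$ and $\beta_*+bu\ge\eps/2$. It contains $J-J_*$ for every configuration, and it is compact by Helly's theorem. By monotonicity, $\|u\|\to0$ in $\cU$ implies $\|u\|_\infty\to0$. For $u\in\cU$ define
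\[
\psi(u)=2bu-e_*'\Big(\frac1{\beta_*+bu}-\frac1{\beta_*}\Big)\ \text{ on }[0,T),\qquad
\psi(u)(T)=\log\Big(1+\frac{bu(T)}{\beta_*(T)}\Big),
\]
and
\[
G(u)=\langle\psi(u),u\rangle-\Lambda(\psi(u)).
\]
The function $G$ is continuous on $\cU$. Also $\psi(u)=\kappa u+O(u^2)$ pointwise, for a bounded function $\kappa$.

\begin{lemma}\label{lem:expand}\emph{(Reduction to the infection curve)}
Let $u=J-J_*$. There is a random variable $Y\ge0$ with $\mu^*(e^{Y^2/C})\le C$ such that, almost surely,
\[
|W|\le C(1+Y^2),\qquad\Gamma\le d\,G(u)+C(1+Y).
\]
\end{lemma}
\begin{proof}
Put $\chi=\sqrt d\,(e-e_*)$, which is a bounded function, and $\tilde\beta=\beta_*+bu$. Then $\beta=\tilde\beta+\chi/\sqrt d$. Let
\[
Y=\sup_{F}\ \max_{F_0\in\{F,\chi F\}}\frac1{\sqrt d}\Big|\sum_i\big(F_0(x_i)-\mu_i^*(F_0)\big)\Big|,
\]
where $F$ ranges over functions with supremum norm and total variation at most one. These are signed mixtures of indicators of half-lines, with bounded total mass. Symmetrization and Doob's inequality give $\mu^*(Y)\le C$. The bounded differences inequality then gives the exponential moment. By \eqref{eq:typ}, $\sqrt d\,\|u\|_\infty\le Y+C$.

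\emph{The bound on $W$.} Stieltjes integrals are over $[0,T)$ unless indicated otherwise. By \eqref{eq:post} we may take
\[
W=d\int\log(\beta/\beta_*)\,\dd J-d\int(\beta-\beta_*)(1-J)\,\dd t .
\]
Since $\dd J_*=\beta_*(1-J_*)\dd t$, replacing $\beta$ by $\tilde\beta$ changes $W$ by
\[
-\sqrt d\int(\chi/\beta_*)(\dd J-\dd J_*)+O(1+\sqrt d\,\|u\|_\infty)=O(1+Y).
\]
After this replacement, $W/d$ equals
\[
\int\big[\beta_*\log(1+bu/\beta_*)-bu\big](1-J_*)\,\dd t+\int bu^2\,\dd t+\int\log(1+bu/\beta_*)\,\dd u .
\]
The first two terms are $O(\|u\|_\infty^2)$. For the third, apply the chain rule to $t\mapsto\int_0^{u(t)}\log(1+ba/\beta_*(t))\,\dd a$. The function $\beta_*$ is Lipschitz and the jumps of $u$ have size $1/d$, so this term is $O(\|u\|_\infty^2+1/d)$.

\emph{The bound on $\Gamma$.} Moving $x_i$ to $y$ adds $(b/d)(\ind_y-\ind_{x_i})$ to $\beta$. Expanding the logarithms in \eqref{eq:post} to first order gives $\mu(\dd y\,|x_{-i})\propto e^{h(y)+O(1/d)}\mu_i^*(\dd y)$, uniformly in $i$ and $y$, where
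\[
h(y)=\ind_{(y<T)}\log\frac{\beta(y)}{\beta_*(y)}+\int_y^T(\beta-\beta_*)\,\dd t+b\int_{(y,T)}\frac{\dd J}\beta-b\int_y^T(1-J)\,\dd t .
\]
Let $\tilde h$ be the same expression with $\tilde\beta$ in place of $\beta$. For $y<T$, the chain rule for $\tilde\beta=e_*+bJ$ and $\beta_*=e_*+bJ_*$ gives
\[
\log\frac{\tilde\beta(T)}{\beta_*(T)}-\log\frac{\tilde\beta(y)}{\beta_*(y)}
=\int_y^Te_*'\Big(\frac1{\tilde\beta}-\frac1{\beta_*}\Big)\dd t+b\int_{(y,T)}\frac{\dd J}{\tilde\beta}-b\int_y^T(1-J_*)\,\dd t+O(1/d).
\]
Substituting, $\tilde h=h^{\psi}+O(1/d)$ with $\psi=\psi(u)$. Therefore $h=h^\psi+h_1+O(1/d)$, where
\[
\sqrt d\,h_1(y)=\chi(y)\frac{\ind_{(y<T)}}{\tilde\beta(y)}+\int_y^T\chi\,\dd t-b\int_{(y,T)}\frac{\chi}{\beta\tilde\beta}\,\dd J .
\]
This has the form $\chi F_1+F_2$, where $F_1$ and $F_2$ have bounded supremum norm and total variation. So $|\sum_i(h_1(x_i)-\mu_i^*(h_1))|\le CY$.

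Next, $\|h^\psi\|_\infty\le C\|u\|_\infty$ and $\|h_1\|_\infty\le C/\sqrt d$. Jensen's inequality under the law tilted by $h^\psi$ gives
\[
\log\mu_i^*\big(e^{h^\psi+h_1}\big)\ge\log\mu_i^*\big(e^{h^\psi}\big)+\mu_i^*(h_1)-C\|u\|_\infty/\sqrt d .
\]
Hence $\Gamma\le d\langle\psi,J\rangle-\sum_i\log\mu_i^*(e^{h^\psi})+C(1+Y)$. The logarithmic form of \eqref{eq:typ} finishes the proof.
\end{proof}

By the last proof, a curve $J_*+u$ tilts the law of each individual by the field $\psi(u)$. Conversely, a field $\varphi$ produces the mean curve $J_*+\nabla\Lambda(\varphi)$. The next lemma shows that the two are consistent only at $u=0$.

\begin{lemma}\label{lem:unique}\emph{(Uniqueness and stability of the self-consistent curve)}
If $\|\varphi\|\le L$ and $u=\nabla\Lambda(\varphi)$, then $u\in\cU$ and
\[
\|u\|\le C_L\|\varphi-\psi(u)\| .
\]
Consequently $u=\nabla\Lambda(\psi(u))$ only for $u=0$, and $u_1=\Sigma\kappa u_1$ only for $u_1=0$.
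\end{lemma}
\begin{proof}
In this proof write $J=J_*+u$, $\beta=\beta_*+bu$, $s=1-J$ and $I=J-N_*$. Put $\rho=\rho_*e^{h^\varphi}$ on $[0,T)$ and $\bar\rho(t)=\int_0^t\rho$. Now $J(t)$ is the average over $r$ of the probability of $\{x<t\}$ under $\mu_{(r)}$ tilted by $h^\varphi$. This gives
\[
I=\bar\rho\,\ell,\qquad\ell(t)=\int_t^T\frac{N_*'(r)}{\bar\rho(r)}\,\dd r+\frac{1-N_*(T)}{\bar\rho(T)+\rho_T}.
\]
In particular $I\ge0$, so $\beta\ge\eps$ and $u\in\cU$. We also obtain
\[
J'=\rho\ell,\qquad\ell'/\ell=-N_*'/I,\qquad s(T)=\rho_T\,\ell(T).
\]
The functions $\rho$, $\ell$ and $s$ are bounded above and away from zero in terms of $L$, and so is $I$ on $[t_1,T]$.

By \eqref{eq:ode}, $N_*'=\alpha(t)(I-u)$ and $(\log\rho_*)'=(\log J_*')'+\alpha(t)$. Hence
\[
\big(\log(J'/J_*')\big)'=-\varphi+\alpha(t)\,u/I .
\]
Define $p$ by $J'=e^p\beta s$, and let $s_*=1-J_*$. Then $p=\log(J'/J_*')-\log(\beta/\beta_*)-\log(s/s_*)$, and
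\[
\big(\log(\beta/\beta_*)\big)'=e_*'\Big(\frac1\beta-\frac1{\beta_*}\Big)+be^ps-bs_*,\qquad
\big(\log(s/s_*)\big)'=\beta_*-e^p\beta .
\]
Combining these identities with $s_*=s+u$ and $\beta_*=\beta-bu$, we arrive at
\begin{equation}\label{eq:coop}
\begin{aligned}
u'&=(bs-\beta_*)\,u+\beta s\,(e^p-1),&u(0)&=0,\\
p'&=\frac{\alpha(t)}I\,u+(\beta-bs)(e^p-1)+\psi(u)-\varphi,\qquad&p(T)&=\varphi(T)-\psi(u)(T).
\end{aligned}
\end{equation}
The terminal condition follows from $J'(T-)=\beta_*(T)e^{\varphi(T)}s(T)$.

Write $e^p-1=a(t)p$, where $a$ is positive and bounded. Then \eqref{eq:coop} is a linear system for $(u,p)$, forced by $\psi(u)-\varphi$. Its coefficients are bounded and its off-diagonal coefficients are non-negative, so it is cooperative. The solution of the unforced system started from $(0,1)$ therefore stays in the non-negative quadrant, and its second component at time $T$ is at least $e^{-C_LT}$. By variation of constants, the terminal condition forces $|p(0)|\le C_L\|\varphi-\psi(u)\|$. Gronwall's inequality gives the stated bound.

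The first consequence is immediate. For the second, let $u_1=\Sigma\kappa u_1$, which is a bounded function, and take $\varphi=\epsilon_1\kappa u_1$ with $\epsilon_1\to0$. Then $u=\epsilon_1u_1+O(\epsilon_1^2)$ and $\varphi-\psi(u)=O(\epsilon_1^2)$, both uniformly. The bound gives $u_1=0$.
\end{proof}

\begin{lemma}\label{lem:laplace}\emph{(Laplace estimate)}
There is $q_1>1$ such that $\mu^*\big(e^{q_1d\,G(J-J_*)}\big)\le C$.
\end{lemma}
\begin{proof}
Let $u=J-J_*$. We split the expectation at $\|u\|=\eta$, for a small $\eta$ chosen below.

\emph{Small $u$.} On $\cU$ we have $G(u)=\frac12\langle u,\mathsf Mu\rangle+o(\|u\|^2)$, where $\mathsf M=2\kappa-\kappa\Sigma\kappa$. The operator $\mathsf T=\Sigma^{1/2}\kappa\Sigma^{1/2}$ is compact and self-adjoint. By Lemma~\ref{lem:unique}, $1$ is not an eigenvalue of it. So, for some $c\in(0,1/3)$,
\[
\Sigma^{1/2}\mathsf M\Sigma^{1/2}=1-(1-\mathsf T)^2\le1-3c .
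\]
Let $\Sigma_\zeta=\Sigma+\zeta$. By continuity of the square root, $\Sigma_\zeta^{1/2}\mathsf M\Sigma_\zeta^{1/2}\le1-2c$ for some $\zeta>0$. Therefore, for $\eta$ small and $\|u\|\le\eta$,
\[
d\,G(u)\le\frac{1-c}2\,d\,\|\Sigma_\zeta^{-1/2}u\|^2\le\frac{1-c}2(X+C)^2,\qquad
X=\frac1{\sqrt d}\Big\|\sum_i\xi_i\Big\| .
\]
Here $\xi_i=\Sigma_\zeta^{-1/2}(\ind_{x_i}-\mu_i^*(\ind_x))$, and we used \eqref{eq:typ}.

The $\xi_i$ are independent and centred, and their norms are at most a constant $L$. So $\mu^*(X)\le L$. The variance form of \eqref{eq:typ} gives $\sum_i\mu^*(\langle g,\xi_i\rangle^2)\le d$ for $\|g\|\le1$ and large $d$.

We use Theorem~1.1 of \citet{KR}. If $Z$ is a countable supremum of sums of independent centred variables with values in $[-1,1]$, and each sum has variance at most $\sigma^2$, then $\PP(Z\ge\EE Z+y)\le\exp(-y^2/(2\sigma^2+4\EE Z+3y))$. For $Z=\sqrt d\,X/L$ this yields
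\[
\mu^*(X\ge L+y)\le\exp\Big(-\frac{y^2}{2+(4L^2+3Ly)/\sqrt d}\Big).
\]
On $\{\|u\|\le\eta\}$ we have $X\le\eta\sqrt{d/\zeta}+C$. For $\eta$ small and $d$ large, the tail bound is at most $e^{-(1-c/4)y^2/2}$ throughout this range. The contribution of $\{\|u\|\le\eta\}$ is thus bounded, provided that $q_1(1-c)\le1-c/2$.

\emph{Large $u$.} Let $u_0\in\cU$ with $\|u_0\|\ge\eta$. By Lemma~\ref{lem:unique}, $\psi(u_0)$ is not a critical point of $\varphi\mapsto\langle\varphi,u_0\rangle-\Lambda(\varphi)$. So this function takes a value larger than $G(u_0)$. By compactness of $\cU$, there are finitely many $\varphi_k$ and $c'>0$ such that, for $q_1$ close to one,
\[
q_1G(u)\le\max_k\big(\langle\varphi_k,u\rangle-\Lambda(\varphi_k)\big)-c',\qquad u\in\cU,\ \|u\|\ge\eta .
\]
By independence and \eqref{eq:typ}, $\mu^*(e^{d(\langle\varphi_k,u\rangle-\Lambda(\varphi_k))})=e^{O(\sqrt d)}$. The contribution of $\{\|u\|\ge\eta\}$ therefore tends to zero.
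\end{proof}

Lemmas~\ref{lem:expand} and~\ref{lem:laplace}, with H\"older's inequality, verify the hypotheses of Proposition~\ref{prop:pseudo} for any $q\in(1,q_1)$. This gives the upper bounds in Theorem~\ref{thm:hom}. Theorem~\ref{thm:erase} bounds the number of velocity changes.

For the lower bound, the number of notified individuals is of order $d$, since $N_*(T)>0$. Changing one coordinate changes the logarithm of the density \eqref{eq:post} by at most $2b/\eps+(\eps+2b+\alpha)T$. So Proposition~\ref{prop:lower} applies, after enlarging $M$.\qed

\subsection{Proof of Theorem~\ref{thm:band}}\label{app:band}
By Theorem~\ref{thm:compare}, it suffices to prove \eqref{eq:AT} for the entropy, since the variance form follows by linearization. We follow the recursion of \citet{Cesi}.

Group the coordinates into consecutive blocks of size $2L$. The logarithm of the density \eqref{eq:post} is a sum of uniformly bounded terms, one for each pair of adjacent blocks. Condition on all coordinates outside an interval of blocks. The blocks inside then form a Markov chain whose transition kernels satisfy $P(a,\cdot)\ge cP(a',\cdot)$ for all $a,a'$. By Doeblin's argument, two parts of the interval separated by $k$ blocks have a joint density within $1\pm Ce^{-ck}$ relative to the product of their marginals.

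Proposition~2.1 of \citet{Cesi} gives the following. Suppose that $(\xi_1,\xi_2)$ has a joint density within $1\pm\delta$ relative to the product of its marginals, with $\delta$ below a universal constant. Then
\[
\Ent f\le(1+C\delta)\,\EE\big[\Ent(f\mid\xi_1)+\Ent(f\mid\xi_2)\big].
\]

Let $c(n)$ be the best constant in \eqref{eq:AT} over all intervals of at most $n$ blocks and all conditionings. For fixed $n$ it is bounded uniformly in $d$ and the data, because the conditional law has a density bounded above and below relative to a product measure.

An interval of between $n$ and $3n/2$ blocks is the union of two intervals of at most $n$ blocks that overlap in $\lfloor\sqrt n\rfloor$ blocks. For large $n$ this can be done in at least $\sqrt n/4$ ways with disjoint overlaps. Apply the last inequality to each of them, with $\xi_1$ and $\xi_2$ the coordinates outside the two subintervals, and average. This gives
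\[
c(\lfloor3n/2\rfloor)\le\big(1+Ce^{-c\sqrt n}\big)\big(1+4/\sqrt n\big)\,c(n).
\]
The product of these factors along a geometric sequence converges, so $\sup_nc(n)<\infty$.\qed

\end{document}
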